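# Oracle-efficient inference in panel data with interactive effects under serial and cross-sectional correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a slope estimator for panel regressions with interactive effects that is asymptotically normal, correctly centered, and attains the Gaussian information bound for a known error covariance matrix. The errors may be correlated across units and over time in an unknown pattern, and either dimension of the panel may grow as any power of the other. This settles, for linear processes, the case of serial correlation left open by Bai and Liao (2017), and removes their separation and weighted convergence assumptions. A single sparsity condition takes their place, and we prove that it cannot be relaxed. For exactly sparse covariance matrices, the bound is attainable up to $\sqrt{\min(N,T)}$ nonzero entries per row and no further, apart from logarithmic factors.

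**Keywords:** Interactive effects; Serial correlation; Sparse covariance; Optimal instruments; Sample splitting; Lower bound

## 1. Introduction

Consider the panel regression with interactive effects

$$y_{it}=X_{it}'\beta_0+\lambda_i'f_t+u_{it},\qquad i\le N,\ t\le T. \tag{1.1}$$

There are $d$ regressors and $r$ unobserved factors, with $d$ and $r$ fixed and known. The regressors may depend on the loadings $\lambda_i$ and the factors $f_t$. Let $X_k$ be the $N\times T$ matrix of the $k$th regressor and put $X\cdot b=\sum_k b_kX_k$. Then

$$Y=X\cdot\beta_0+\Lambda F'+U.$$

Let $\Omega$ be the $NT\times NT$ covariance matrix of $U$, acting on $N\times T$ matrices through vectorization. Its blocks are the autocovariances $\Sigma_h=Eu_tu_{t-h}'$. Write $\langle A,B\rangle=\operatorname{tr}(A'B)$, let $P_A$ project onto the columns of $A$, and let $M_A=I-P_A$. With $^+$ denoting the Moore–Penrose inverse, define

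$$\mathcal MH=M_\Lambda HM_F,\qquad Z_k=(\mathcal M\Omega\mathcal M)^+X_k,\qquad \Gamma_{kl}=\frac{\langle Z_k,X_l\rangle}{NT}. \tag{1.2}$$

In the Gaussian model with known $\Omega$, the matrix $NT\,\Gamma$ is the information about $\beta_0$ after $\Lambda$ and $F$ are partialled out. We call $\Gamma^{-1}$ the oracle variance and ask when it can be attained without knowing $\Omega$.

Bai and Liao (2017, Theorem 4.1) attain it by weighting least squares with the inverse of a thresholded covariance estimator. They impose four restrictions:

- (a) The errors are serially uncorrelated.
- (b) $N\log^3N=o(T^2)$ and $T=o(N^2)$.
- (c) The entries of $\Sigma_0$ separate into $O(N)$ large ones and a remainder with bounded absolute sum.
- (d) Certain weighted sums of covariance estimation errors are negligible (their Assumption 3.6).

### 1.1. Overview of the results

We propose a different estimator $\widehat\beta$ and prove, without any of (a)–(d), that

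$$\sqrt{NT}\,\Gamma^{1/2}(\widehat\beta-\beta_0)\to^d\mathcal N(0,I_d). \tag{1.3}$$

The errors follow a linear process, and sparsity is measured by

$$\psi(x)=\max_{i\le N}\sum_{h\in\mathbb Z}\sum_{j\le N}\min\{|\Sigma_{h,ij}|,x\}.$$

Our main condition is

$$\psi(\omega)\big(1+\sqrt{T/N}\big)\to0, \tag{1.4}$$

where the threshold level $\omega$ is slightly larger than $\sqrt{\log N/T}$. Since $\psi(\omega)$ is the operator norm rate of thresholding, consistency in that norm is enough whenever $T=O(N)$.

Condition (1.4) is sharp for every shape of the panel. If its left side is only bounded by a positive constant, however small, no estimator satisfies (1.3) uniformly.

### 1.2. Technical contributions

The proof separates two tasks. The first is to remove the factors so accurately that the residual matrix is within $O_P(1)$ of $M_\Lambda UM_F$ in Frobenius norm, although it has $NT$ entries. We achieve this by iterated corrections of the Gram matrix along the shorter side of the panel.

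The second is to estimate the instrument $Z_k$. Loadings and covariances can be learned from a short initial sample, but factors cannot, because $f_t$ must be estimated from period $t$. The estimated instrument is therefore correlated with the errors, which can add a term of order $T$ to a score of order $\sqrt{NT}$. We show that generalized least squares (GLS) factor estimates reduce this term to order $T\psi(\omega)+\sqrt T$.

### 1.3. The literature

Least squares for (1.1) was analyzed by Bai (2009) and Moon and Weidner (2015), and in general has biases of orders $1/N$ and $1/T$. Gao et al. (2024) correct these under both kinds of dependence. Gong and Kim (2026) reproduce them by a bootstrap, for independent units and proportional $N$ and $T$. Both procedures keep the least squares variance. Other approaches include maximum likelihood with factor-structured regressors (Bai and Li, 2014) and a transformation suited to short panels (Higgins, 2021). Sample splitting is used by Freeman and Weidner (2023) and Chen and Freeman (2026). The latter paper and Armstrong et al. (2022) allow weak factors, which we do not.

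After Bai and Liao (2017), the closest work is Bai et al. (2021), which develops feasible GLS under both kinds of correlation in a model without interactive effects. That paper keeps a condition like (d) and requires $N=o(T^2)$. It also observes that, with skewed errors, such a condition forces $N=o(T)$. Our result permits skewness without that restriction.

Several of our tools are borrowed. Thresholding follows Bickel and Levina (2008) and Fan et al. (2013), and its combination with banding was suggested by Bai and Liao (2017, Section 3.4). Iterated correction of a Gram matrix appears in Zhang et al. (2022), and decreasing thresholds in Netrapalli et al. (2014). The short training sample is due to Bickel (1982), and rounding a preliminary estimator is Le Cam's device (van der Vaart, 1998, Section 5.7). The lower bound uses moment matching (Lepski et al., 1999). The idea that sparse contamination can hide a small common shift appears in Kotekal and Gao (2024).

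Section 2 defines the estimator and Section 3 lists the assumptions. Sections 4 and 5 give the limit theorem and its converse, and Section 6 concludes. The Appendix contains the proofs.

We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the operator, Frobenius and entrywise maximum norms. The largest absolute row or column sum is $\|A\|_1$, the $r$th singular value is $\sigma_r(A)$, and the smallest eigenvalue is $\nu_{\min}(A)$. The $e_i$ are coordinate vectors. Positive constants $c,C$ may change between lines, and "w.p.a.1" means with probability approaching one as $N,T\to\infty$.

## 2. Estimation using sparse autocovariance estimators

Choose an integer $T_0=o(T)$, a lag $\ell<T_0$ and a constant $K\ge1$. The *training sample* consists of the periods $t\le T_0$, and the *estimation sample* of the periods $t>2T_0$. Put

$$\omega=\sqrt{\frac{\log(N(\ell+1))}{T_0}},\qquad \operatorname{soft}_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+ .$$

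Soft thresholding is applied to matrices entry by entry.

### 2.1. The preliminary algorithm

The first algorithm takes a panel $Y$, with or without regressors.

**Algorithm A: corrected principal components**

1. Transpose the data if necessary so that they are $n\times p$ with $n\le p$. Set $\widehat A_0=0$ and $\tau_j=\max\{2^{-j},K\sqrt{\log n/p}\}$.
2. For $j=0,\dots,J=\lceil\log_2p\rceil$, let $(b_j,P_j)$ minimize
$$\|(I-P)(Y-X\cdot b)\|_F^2+p\operatorname{tr}(P\widehat A_j) \tag{2.1}$$
over $b$ and orthogonal projections $P$ of rank $r$. With $M_j=I-P_j$ and $\widehat U_j=M_j(Y-X\cdot b_j)$, set
$$\widehat A_{j+1}=\operatorname{soft}_{\tau_{j+1}}\big(\widehat U_j\widehat U_j'/p+\widehat A_j-M_j\widehat A_jM_j\big). \tag{2.2}$$
3. Return the slope $b_J$, the residual $\widehat U_J$ and the factor component $P_J(Y-X\cdot b_J)$, in the original orientation.

The round $j=0$ is the estimator of Bai (2009). In every round, the best $P$ for a given $b$ is found by an eigenvalue decomposition.

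### 2.2. Computing $\widehat\Lambda$ and $\widehat\Omega$

**Algorithm B: training, given a slope $\bar\beta$**

1. Apply Algorithm A without regressors to $Y-X\cdot\bar\beta$ on the training sample. Let $\widehat u_t$ be the residuals. Let $\widehat\Lambda$ span the columns of the factor component, with $\widehat\Lambda'\widehat\Lambda=NI_r$.
2. For $0\le h\le\ell$, put $\widehat S_h=T_0^{-1}\sum_{t=h+1}^{T_0}\widehat u_t\widehat u_{t-h}'$. Starting from $B_0=0$, perform $\lceil\log_2T_0\rceil$ iterations of
$$B_{j+1}=\operatorname{soft}_{\omega_{j+1}}\big(\widehat S_h+B_j-M_{\widehat\Lambda}B_jM_{\widehat\Lambda}\big),\qquad \omega_j=\max\{2^{-j},K\omega\}. \tag{2.3}$$
Call the result $\widehat\Sigma_h$, and set $\widehat\Sigma_{-h}=\widehat\Sigma_h'$.
3. On the estimation sample, let $\widehat\Omega$ have $(t,t')$ block $\widehat\Sigma_{t-t'}$ if $|t-t'|\le\ell$, and zero otherwise.

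### 2.3. The efficient estimator

**Algorithm C** (all data outside step 2 come from the estimation sample)

1. Run Algorithm A to obtain a slope $\widetilde\beta$ and a residual $\widehat U$. Round each coordinate of $\widetilde\beta$ to the nearest multiple of $(NT)^{-1/2}$, and call the result $\bar\beta$.
2. Run Algorithm B with $\bar\beta$.
3. Let $\widehat F$ minimize $\langle H,\widehat\Omega^{-1}H\rangle$ over $G$, where $H=Y-X\cdot\bar\beta-\widehat\Lambda G'$.
4. Define $\widehat Z_k$ and $\widehat\Gamma$ by inserting $(\widehat\Lambda,\widehat F,\widehat\Omega)$ in (1.2). Return
$$\widehat\beta=\widetilde\beta+\widehat\Gamma^{-1}\frac1{NT}\big(\langle\widehat Z_k,\widehat U\rangle\big)_{k\le d}. \tag{2.4}$$

The required rank and definiteness conditions hold w.p.a.1. When they fail, $\widehat\beta$ may be defined arbitrarily.

## 3. Assumptions

### 3.1. Regularity conditions

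We treat $(X,\Lambda,F)$ as nonrandom. Our results hold along every sequence of models satisfying the assumptions. By conditioning, they extend to random designs that are independent of the errors and satisfy Assumptions 3.2 and 3.3 w.p.a.1.

**Assumption 3.1.** (i) $u_t=\sum_{k\ge0}\Psi_k\varepsilon_{t-k}$, where $\|\Psi_k\|\le C\phi^k$ for a fixed $\phi\in(0,1)$.

(ii) The $\varepsilon_{it}$ are independent over $i$ and $t$, with mean zero and variance one. For a fixed $\alpha\in(0,1]$, $E\exp(|\varepsilon_{it}/C|^\alpha)\le2$.

(iii) $\nu_{\min}(\Omega)\ge c$.

**Remark 3.1.** The linear structure is not implied by the tail conditions of Bai and Liao (2017), so the two error classes are not nested. Ours contains the serially independent Gaussian errors for which they verify their Assumption 3.6. It also contains stable vector autoregressions with skewed innovations. No bound on $\|\Omega\|_1$ or $\|\Omega^{-1}\|_1$ is assumed.

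**Assumption 3.2.** (i) $N^{-1}\sum_i\|\lambda_i\|^4\le C$ and $\nu_{\min}(\Lambda'\Lambda/N)\ge c$.

(ii) For $T'\in\{T_0,T\}$, $\sum_{t\le T'}\|f_t\|^4\le CT'$ and $\nu_{\min}(\sum_{t\le T'}f_tf_t')\ge cT'$.

(iii) $\sum_t\|X_ke_t\|^4\le CN^2T$ for each $k$.

**Assumption 3.3.** For every $b\in\mathbb R^d$ and every matrix $H$ of rank at most $r$,
$$\|M_\Lambda(X\cdot b)-H\|_F\ge c\sqrt{NT}\,\|b\|.$$

This is the identification condition of Bai (2009) and Bai and Liao (2017), with a uniform constant.

### 3.2. Sparsity condition on $\Omega$

**Assumption 3.4.** $T_0/T\to0$, $\ \log(N(\ell+1))=o(T_0^{\alpha/4})$, and $\sum_{|h|>\ell}\|\Sigma_h\|=O(\omega)$.

The last requirement always holds for $\ell=\lceil\log^2T_0\rceil$. Without serial correlation it holds for $\ell=0$.

**Assumption 3.5.** $\psi(\omega)(1+\sqrt{T/N})\to0$.

**Remark 3.2.** We have $\psi(ax)\le a\psi(x)$ for $a\ge1$. Hence, if Assumption 3.5 holds with $T$ replacing $T_0$ in $\omega$, it holds whenever $T/T_0$ diverges slowly enough.

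In particular, it follows from condition (3.3) of Bai and Liao (2017). In their setting $\ell=0$ and $\psi(x)\le m_Nx^{1-q}$, where $m_N=\max_i\sum_j|\Sigma_{0,ij}|^q$. With $\bar\omega=\sqrt{\log N/T}+N^{-1/2}$, they require
$$m_N\bar\omega^{1-q}\big(1+\sqrt{NT}\,\bar\omega^2\big)\to0,$$
and $\sqrt{NT}\,\bar\omega^2\ge\sqrt{T/N}$.

**Remark 3.3.** Suppose every $\Sigma_h$ has at most $m$ nonzero entries per row. Then $\psi(x)\le Cmx\log(1/x)$ for small $x$. If $N\asymp T^a$ for any $a\in(0,\infty)$, it suffices that $m^2\log^3N=o(\min(N,T))$. Without serial correlation, $m^2\log N=o(\min(N,T))$ suffices, and $T$ may be arbitrarily large relative to $N$.

## 4. Limiting distribution

Throughout this section, Assumptions 3.1–3.5 hold and $K$ exceeds a constant determined by those in Assumption 3.1. Let $\mathcal M_1$, $\Omega_1$ and $Z_k^1$ be the objects in (1.2) formed on the estimation sample. The two propositions below concern that sample.

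**Proposition 4.1.** *The preliminary residual satisfies*
$$\widehat U=\mathcal M_1U-X\cdot(\widetilde\beta-\beta_0)+R,\qquad \sqrt{NT}\,\|\widetilde\beta-\beta_0\|+\|R\|_F=O_P(1).$$
*Moreover, $\langle H,R\rangle=o_P(1)$ for any nonrandom $H=\mathcal M_1H$ with $\|H\|_F\le1$.*

The next proposition shows that estimating the instrument has no first-order effect.

**Proposition 4.2.** *We have $\|\widehat\Omega-\Omega_1\|=O_P(\psi(\omega))$, and for each $k$,*
$$\|\widehat Z_k-Z_k^1\|_F=o_P(\sqrt{NT}),\qquad \langle\widehat Z_k-Z_k^1,\mathcal M_1U\rangle=o_P(\sqrt{NT}).$$

Our main result is stated in terms of the full-sample $Z_k$ and $\Gamma$.

**Theorem 4.1.** *As $N,T\to\infty$, $\widehat\Gamma-\Gamma=o_P(1)$ and*
$$\sqrt{NT}(\widehat\beta-\beta_0)=\Gamma^{-1}\frac1{\sqrt{NT}}\big(\langle Z_k,U\rangle\big)_{k\le d}+o_P(1).$$
*Furthermore, (1.3) holds, and it remains true with $\widehat\Gamma$ in place of $\Gamma$.*

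**Remark 4.1.** If $\Omega=I_T\otimes\Sigma_0$, then
$$Z_k=\big[\Sigma_0^{-1}-\Sigma_0^{-1}\Lambda(\Lambda'\Sigma_0^{-1}\Lambda)^{-1}\Lambda'\Sigma_0^{-1}\big]X_kM_F,$$
and we recover the limit in Theorem 4.1 of Bai and Liao (2017).

**Remark 4.2.** For any $H=\mathcal MH$, we have $\operatorname{cov}(\langle H,U\rangle,\langle Z_k,U\rangle)=\langle H,X_k\rangle$. By the Cauchy–Schwarz inequality, $\Gamma^{-1}$ is therefore the smallest variance obtainable from instruments orthogonal to the loadings and factors, whether or not the errors are Gaussian. This comparison covers the leading terms of least squares and of cross-sectionally weighted least squares.

## 5. Necessity of the sparsity condition

Fix any sequence with $N,T,T_0\to\infty$. Let $\mathcal C$ be the class of models with $d=r=1$ that satisfy Assumptions 3.2 and 3.3, for a sufficiently small $c$ and large $C$, and in which the $u_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with the eigenvalues of $\Sigma$ in $[1/2,2]$. The oracle variance is *attainable* on a subclass if some estimator satisfies (1.3) along every sequence of models in it.

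**Theorem 5.1.** *(i) For every $\epsilon>0$, the oracle variance is not attainable on the subclass where $\|\Sigma-I_N\|_1(1+\sqrt{T/N})\le\epsilon$.*

*(ii) Suppose $\log^6N=o(T)$ and $m\ge\sqrt{\min(N,T)}\,\log^2N$. Then it is not attainable on the subclass where $\Sigma$ has at most $m$ nonzero entries per row.*

**Remark 5.1.** On $\mathcal C$ we have $\psi(\omega)\le\omega+\|\Sigma-I_N\|_1$. Choose the tuning so that Assumptions 3.4 and 3.5 hold at $\Sigma=I_N$. Theorems 4.1 and 5.1(i) then show that the oracle variance is attainable on the subclass
$$\psi(\omega)\big(1+\sqrt{T/N}\big)\le\epsilon_{NT}$$
if and only if $\epsilon_{NT}\to0$. Under exact sparsity, Remark 3.3 and part (ii) leave a gap of a factor $\log^{5/2}N$ in $m$.

## 6. Conclusion

Unknown serial and cross-sectional correlation costs nothing to first order when (1.4) holds, and this condition cannot be weakened. The theory assumes a known number of strong factors and stationary linear errors. The final step omits $2T_0$ periods, which is asymptotically harmless but may matter in short panels. We have not studied finite-sample performance or data-driven choices of $K$ and $T_0$.

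## Appendix A. Proofs

### A.1. Preliminary results

Assumption 3.1 gives $\|\Sigma_h\|\le C\phi^{|h|}$ and $\|\Omega\|\le C$. By the Cauchy–Schwarz inequality, the first $2T_0$ periods contribute $o(T)$ to $\|F\|_F^2$ and $o(NT)$ to $\|X_k\|_F^2$. The estimation sample therefore inherits the design conditions.

We use the following result of Götze et al. (2021, Proposition 1.1). If $\varepsilon$ has independent entries as in Assumption 3.1(ii) and $B$ is symmetric, then
$$\Pr(|\varepsilon'B\varepsilon-\operatorname{tr}B|\ge x)\le2\exp\big(-c\min\{x^2/\|B\|_F^2,\ (x/\|B\|)^{\alpha/2}\}\big).$$

**Lemma A.1.** *Let the matrix $W$ be linear in the innovations, with covariance bounded in operator norm. Let $\mathcal K,B_1,B_2$ be nonrandom.*

*(i) $E\|\mathcal KW\|_F^2\le C\|\mathcal K\|_F^2$ for a linear map $\mathcal K$. In particular, $\|B_1WB_2\|_F=O_P(\|B_1\|_F\|B_2\|_F)$.*

*(ii) If $\|\mathcal K\|\le1$ and $\operatorname{rank}\mathcal K\le k$, then $q=\langle W,\mathcal KW\rangle$ satisfies $|Eq|\le Ck$, $\operatorname{var}(q)\le Ck$, and*
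$$\Pr(|q-Eq|>x)\le2\exp(-c\min\{x^2/k,\ x^{\alpha/2}\}).$$

**Proof.** Part (i) and the bound on $Eq$ follow from the covariance bound. Also $q=\varepsilon'B\varepsilon$ for a symmetric $B$ with $\|B\|\le C$ and $\|B\|_F^2\le Ck$. Independence and bounded fourth moments give $\operatorname{var}(q)\le C\|B\|_F^2$, and the cited inequality gives the tail. Infinite sums are handled as $L^2$ limits. □

Four elementary facts will be used repeatedly. First, if a projection $P$ and a matrix $H$ both have rank $r$, then
$$\|P-P_H\|_F=\sqrt2\,\|(I-P)P_H\|_F\le\sqrt2\,\|(I-P)H\|_F/\sigma_r(H). \tag{A.1}$$
Second, let $\mu(P)=\max_i\|Pe_i\|^2$. Since $|P_{ij}|\le\mu(P)$ and $\|B\|\le\|B\|_1$,
$$\|B-(I-P)B(I-P)\|_{\max}\le3\mu(P)\|B\|_1. \tag{A.2}$$
Third,
$$|x-a|\le\tau\quad\Longrightarrow\quad|\operatorname{soft}_\tau(x)-a|\le\min\{|a|,2\tau\}. \tag{A.3}$$
Fourth, for any orthogonal projection $\mathcal M$,
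$$(\mathcal M\Omega\mathcal M)^+=(\mathcal M\Omega\mathcal M+I-\mathcal M)^{-1}-(I-\mathcal M). \tag{A.4}$$
Hence this matrix is bounded and Lipschitz in $(\mathcal M,\Omega)$, in operator norm, while the eigenvalues of $\Omega$ stay in $[c,C]$.

### A.2. Proof of Proposition 4.1

We prove the following lemma at the same time.

**Lemma A.2.** *Apply Algorithm A without regressors to $\Lambda F'+U+\Xi$ on the training sample, where $\Xi$ is nonrandom and $\|\Xi\|_F=O(1)$. Its residual is within $O_P(1)$ of $M_\Lambda UM_F$ in Frobenius norm.*

Set $\Xi=0$ for the proposition, and delete all regressor terms for the lemma. Work in the $n\times p$ orientation. Let $L$ be the true factor component, let $P$ and $Q$ project onto its column and row spaces, and put $M=I-P$. By Assumption 3.2, the nonzero singular values of $L$ are of order $\sqrt{np}$, and $\mu(P)=O(n^{-1/2})$.

Let $A=EUU'/p$, $\tau=K\sqrt{\log n/p}$ and $s_A=\max_i\sum_j\min\{|A_{ij}|/\tau,1\}$. We claim that
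$$s_A\tau=O(\sqrt{n/p}),\qquad\text{and hence}\qquad s_A=o(\sqrt n). \tag{A.5}$$
If the rows are units, then $A=\Sigma_0$ and $s_A\tau\le K\psi(\omega)=o(\sqrt{N/T})$. If the rows are periods, then $p=N$ and $|A_{tt'}|\le C\phi^{|t-t'|}$. In that case $s_A\le C\log N$, and $s_A\sqrt{\log n}\le C\log^{3/2}N=o(\sqrt n)$ by Assumption 3.4. This proves (A.5).

*Step 1: bounds on the noise.* Define
$$\bar L=L+(U+\Xi)Q,\qquad \bar U=(U+\Xi)(I-Q),\qquad S=\bar U\bar U'/p-A.$$
Then $\bar L\bar U'=0$. Lemma A.1(i) gives
$$\|\bar L-L\|_F=O_P(\sqrt n),\qquad \|\bar UX_k'\|_F=O_P(n\sqrt p),\qquad \langle MX_k,\bar U\rangle=O_P(\sqrt{np}). \tag{A.6}$$
So w.p.a.1 the matrix $\bar L$ has rank $r$, with singular values of order $\sqrt{np}$. By (A.1), $\bar P=P_{\bar L}$ satisfies $\|\bar P-P\|_F=O_P(p^{-1/2})$.

For unit vectors $a,b$, the quadratic form $a'U(I-Q)U'b$ has rank at most $p$ and mean $p\,a'Ab+O(1)$. The terms containing $\Xi$ change $S$ by $O_P(\sqrt n/p)$ in Frobenius norm. Apply Lemma A.1(ii) with $a,b$ ranging over the coordinate vectors and an orthonormal basis of the range of $P$. The variance bound gives
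$$\|S\|_F=O_P(n/\sqrt p),\qquad \|SP\|_F=O_P(\sqrt{n/p}). \tag{A.7}$$
The tail bound at $x=p\tau/4$ and a union bound give, for large $K$ and w.p.a.1,
$$\|S\|_{\max}\le\tau/2,\qquad \max_j\|PSe_j\|\le\sqrt r\,\tau. \tag{A.8}$$

*Step 2: one minimization.* Let $(b,\widehat P)$ minimize (2.1) for an arbitrary symmetric $\widehat A$. A minimizer exists because Assumption 3.3 makes the criterion coercive in $b$. Write $\widehat M=I-\widehat P$, $\delta=b-\beta_0$, and
$$\Delta=\|\widehat A-A\|_1,\qquad \chi=\|\delta\|+\|\widehat P-\bar P\|_F,\qquad \rho=\|\widehat P-P\|_F\le\chi+O_P(p^{-1/2}).$$
In Steps 2 and 3, the $O_P$ and $o_P$ factors are bounded by random variables that do not depend on $\widehat A$.

The residual equals $D+\widehat M\bar U$, where $D=\widehat M(\bar L-X\cdot\delta)$. We first show that, w.p.a.1,
$$c\sqrt{np}\,\chi\le\|D\|_F\le C\sqrt{np}\,\chi. \tag{A.9}$$
The upper bound is immediate. For the lower bound, return briefly to the orientation in which the rows are units. There $\|P_{\bar L}-P_\Lambda\|=o_P(1)$ by (A.1) and (A.6), and $D$ differs from $\bar L-X\cdot\delta$ by a matrix of rank at most $r$. Multiplying on the left by $M_{\bar L}$ and using Assumption 3.3 gives $\|D\|_F\ge c\sqrt{np}\,\|\delta\|$. In the $n\times p$ orientation, (A.1) gives
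$$\|D\|_F\ge\sqrt{np}\,\big(c\|\widehat P-\bar P\|_F-C\|\delta\|\big).$$
Together these prove (A.9).

Comparing the criterion at $(b,\widehat P)$ and at $(\beta_0,\bar P)$ yields
$$\|D\|_F^2\le2\langle\widehat M(X\cdot\delta),\bar U\rangle+p\langle\widehat P-\bar P,S\rangle+p\langle\widehat P-\bar P,A-\widehat A\rangle.$$
By (A.6), the first term is $\chi\,O_P(\sqrt{np}+\rho n\sqrt p)$. Since $\widehat P-\bar P=(\widehat P-\bar P)\widehat P+\bar P(\widehat P-\bar P)$, the second is at most $p\chi(\|S\widehat P\|_F+\|S\bar P\|_F)$, which obeys the same bound by (A.7). The third is at most $\sqrt{2r}\,p\chi\Delta$. As $n\sqrt p=o(np)$, we conclude from (A.9) that
$$\chi=O_P\big((np)^{-1/2}+\Delta/n\big). \tag{A.10}$$

*Step 3: the iteration.* Suppose $\Delta\le\sqrt n$. Then $\rho=O_P(n^{-1/2})$ and $\mu(\widehat P)\le2\mu(P)+2\rho^2=O_P(n^{-1/2})$. The matrix $\widetilde A$ that is thresholded in (2.2) satisfies
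$$\widetilde A-A=\widehat MS\widehat M+\big[(\widehat A-A)-\widehat M(\widehat A-A)\widehat M\big]+\frac{DD'+D\bar U'\widehat M+\widehat M\bar UD'}{p}.$$

By (A.7) and (A.8), $\|S\widehat P\|_F=O_P(\sqrt{n/p})$ and $\max_j\|\widehat PSe_j\|\le(\sqrt r+\rho\sqrt n)\tau=O_P(\tau)$. Therefore
$$\|\widehat MS\widehat M-S\|_{\max}\le2\mu(\widehat P)^{1/2}\max_j\|\widehat PSe_j\|+\mu(\widehat P)\|S\widehat P\|_F=o_P(\tau).$$
The bracket has maximum norm $O_P(\Delta/\sqrt n)$ by (A.2). Using $D\bar U'=-\widehat M(X\cdot\delta)\bar U'$, the last term has Frobenius norm
$$O_P(n\chi^2+n\chi/\sqrt p)=O_P(p^{-1/2}+\Delta/\sqrt n).$$
Thus
$$\|\widetilde A-A\|_{\max}\le\tau/2+o_P(\tau)+O_P(\Delta/\sqrt n). \tag{A.11}$$

Let $\Delta_j=\|\widehat A_j-A\|_1$, and fix $C_1\ge\max\{2,\|A\|_{\max}\}$. We show by induction that $\Delta_j\le C_1s_A\tau_j$. This holds for $j=0$. If it holds for $j$, then $\Delta_j=o(\sqrt n)\tau_j$ by (A.5). Because $\tau\le\tau_{j+1}$ and $\tau_j\le2\tau_{j+1}$, the right side of (A.11) is at most $\tau_{j+1}$. This is true on a single event, not depending on $j$, whose probability tends to one. Then (A.3) gives $\Delta_{j+1}\le2s_A\tau_{j+1}$.

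Since $\tau_J=\tau$, (A.5) and (A.10) show that in the final round
$$\chi=O_P((np)^{-1/2}),\qquad\rho=O_P(p^{-1/2}).$$

*Step 4: the remainder.* The final residual is $MU(I-Q)-X\cdot\delta+R$, where
$$R=\widehat M\bar L+\widehat P(X\cdot\delta)+M\Xi(I-Q)-(\widehat P-P)\bar U.$$
The first three terms are $O_P(1)$ in Frobenius norm. For the fourth, write
$$(\widehat P-P)\bar U=(\widehat P-\bar P)\bar U-(I-\bar P)P\bar U+\bar PM\bar U.$$
The first two pieces are $O_P(1)$ because $\|\bar U\|_F=O_P(\sqrt{np})$ and $\|P\bar U\|_F=O_P(\sqrt p)$. For the third,
$$\sigma_r(\bar L)\|\bar PM\bar U\|_F\le\|\bar L'M\bar U\|_F\le\|QU'MU\|_F+O_P(\sqrt{np}).$$
For unit vectors $a,b$, the form $a'U'MUb$ has rank at most $n$. Lemma A.1(ii) thus gives $\|EU'MU\|\le Cn$ and $\|QU'MU\|_F=O_P(n+\sqrt{np})$. Hence $\|R\|_F=O_P(1)$.

Finally, let $\Xi=0$ and $H=MH(I-Q)$ with $\|H\|_F\le1$. Then $\langle H,\widehat M\bar L\rangle=0$ and $|\langle H,\widehat P(X\cdot\delta)\rangle|\le\rho\|X\cdot\delta\|_F=o_P(1)$. Also
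$$|\langle H,(\widehat P-P)\bar U\rangle|=|\langle H\bar U',M\widehat PP+M\widehat PM\rangle|\le\rho\|H\bar U'P\|_F+\rho^2\|H\bar U'\|_F.$$
By Lemma A.1(i), this is $O_P(p^{-1/2}+\sqrt n/p)=o_P(1)$. □

### A.3. Estimation error of $\widehat\Lambda$ and $\widehat\Omega$

By Proposition 4.1, with probability arbitrarily close to one, $\bar\beta$ is one of a bounded number of grid points within $O((NT)^{-1/2})$ of $\beta_0$. A union bound therefore reduces Proposition 4.2 to the case of a nonrandom sequence $\bar\beta=\beta_0+O((NT)^{-1/2})$. We assume this here and in Section A.4.

**Lemma A.3.** *$\|P_{\widehat\Lambda}-P_\Lambda\|=O_P(T_0^{-1/2})$ and $\|\widehat\Omega-\Omega_1\|=O_P(\psi(\omega))$.*

**Proof.** Apply Lemma A.2 with $\Xi=X\cdot(\beta_0-\bar\beta)$. On the training sample, the fitted factor component $\widehat L$ is within $O_P(1)$ of $\Lambda F'+U-M_\Lambda UM_F$. Hence $\|M_\Lambda\widehat L\|_F=O_P(\sqrt N)$, and $\sigma_r(\widehat L)\ge c\sqrt{NT_0}$ w.p.a.1. The first claim follows from (A.1).

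Let $J_h$ be the lag-$h$ shift matrix. If the residuals were exactly $M_\Lambda UM_F$, the $(i,j)$ entry of $T_0\widehat S_h$ would be
$$e_i'M_\Lambda UM_FJ_hM_FU'M_\Lambda e_j.$$
This form has rank at most $T_0$. Its mean is $T_0(M_\Lambda\Sigma_hM_\Lambda)_{ij}+O(1)$, because $M_FJ_hM_F-J_h$ has rank at most $2r$ and $h\|\Sigma_h\|\le C$. By Lemma A.1(ii) and Assumption 3.4, for large $K$ all $N^2(\ell+1)$ such forms are within $KT_0\omega/4$ of their means w.p.a.1.

In particular, the rows of $M_\Lambda UM_F$ have norms $O_P(\sqrt{T_0})$ uniformly. Using the actual residuals thus changes the entries of $\widehat S_h$ by $O_P(T_0^{-1/2})=o_P(\omega)$, uniformly. Together with the first claim, this gives, w.p.a.1,
$$\max_{h\le\ell}\|\widehat S_h-M_{\widehat\Lambda}\Sigma_hM_{\widehat\Lambda}\|_{\max}\le K\omega/2.$$

Put $s=\psi(\omega)/\omega$. Eventually $s\ge1$, and Assumption 3.5 gives $s^2=o(\min(N,T_0))$. Since $\mu(P_{\widehat\Lambda})=O_P(N^{-1/2}+T_0^{-1})$, we have $s\,\mu(P_{\widehat\Lambda})=o_P(1)$. By (A.2), the matrix thresholded in (2.3) is entrywise within
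$$K\omega/2+3\mu(P_{\widehat\Lambda})\|B_j-\Sigma_h\|_1$$
of $\Sigma_h$. The induction of Step 3 now gives $\|B_j-\Sigma_h\|_1\le C_1s\,\omega_j$ for all $j$ and $h$, with the displayed bound at most $\omega_{j+1}$. At the last iteration, (A.3) yields
$$|\widehat\Sigma_{h,ij}-\Sigma_{h,ij}|\le\min\{|\Sigma_{h,ij}|,2K\omega\}.$$
Summing along rows, $\|\widehat\Omega-\Omega_1\|\le2K\psi(\omega)+\sum_{|h|>\ell}\|\Sigma_h\|=O(\psi(\omega))$ w.p.a.1. □

### A.4. Proof of Proposition 4.2

Work on the estimation sample, fix $k$, and drop that subscript. Let $\mathcal G=\sigma(\varepsilon_t:t\le T_0)$, so that $\widehat\Lambda$ and $\widehat\Omega$ are $\mathcal G$-measurable. Split $U=U^-+U^+$ with $U^-=E(U\mid\mathcal G)$. Then $U^+$ is independent of $\mathcal G$, and its covariance $\Omega_*$ satisfies
$$\|\Omega_*-\Omega_1\|\le E\|U^-\|_F^2\le CN\phi^{2T_0}=o(\omega).$$
By Lemma A.3,
$$\zeta:=\|\widehat\Omega-\Omega_*\|+\|P_{\widehat\Lambda}-P_\Lambda\|=O_P(\psi(\omega)).$$
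The conditional moment bounds below hold on $\mathcal G$-measurable events whose probability tends to one.

*Step 1: the factor estimate.* Define $\mathcal LG=\widehat\Lambda G'$, with adjoint $\mathcal L^*$, and
$$\mathcal H=(\mathcal L^*\widehat\Omega^{-1}\mathcal L)^{-1}\mathcal L^*\widehat\Omega^{-1}.$$
This map has rank at most $rT$ and norm at most $C/\sqrt N$. We have $\widehat F=\bar F+\eta$, where
$$\bar F=\mathcal H\big(\Lambda F'+X\cdot(\beta_0-\bar\beta)+U^-\big),\qquad\eta=\mathcal HU^+.$$
Here $\bar F$ is $\mathcal G$-measurable and $\|\eta\|_F=O_P(\sqrt{T/N})$.

The matrix $V=\Lambda'\widehat\Lambda/N$ has singular values in $[c,C]$ w.p.a.1, and $\mathcal H(P_{\widehat\Lambda}\Lambda F')=FV$. Thus $\|\bar F-FV\|_F=o_P(\sqrt T)$. Uniformly over $G$ on the segment from $\bar F$ to $\widehat F$, the singular values of $G$ are of order $\sqrt T$ and $\|P_G-P_F\|=o_P(1)$.

Let $Z(G)$ be the instrument formed from $(\widehat\Lambda,G,\widehat\Omega)$. By (A.4), both $\widehat Z=Z(\widehat F)$ and $Z(\bar F)$ are within $o_P(\sqrt{NT})$ of $Z^1$. It follows that $\langle\widehat Z-Z^1,\mathcal M_1U^-\rangle=o_P(\sqrt{NT})$. Conditioning on $\mathcal G$ gives the same bound for $\langle Z(\bar F)-Z^1,\mathcal M_1U^+\rangle$. In view of Assumption 3.5, it remains to prove
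$$\langle Z(\widehat F)-Z(\bar F),\mathcal M_1U^+\rangle=O_P(T\zeta+\sqrt T). \tag{A.12}$$

*Step 2: expansion of the instrument.* Let $\mathcal QH=M_{\widehat\Lambda}H$ and $\mathcal W=(\mathcal Q\widehat\Omega\mathcal Q)^+$. On the space of $N\times r$ matrices $B$ with $\widehat\Lambda'B=0$, define $\mathcal K_GB=[\mathcal W(BG')]G$. This self-adjoint map has eigenvalues of order $T$, since $\langle B,\mathcal K_GB\rangle=\langle BG',\mathcal W(BG')\rangle$. Put $B(G)=\mathcal K_G^{-1}[(\mathcal WX)G]$. Then
$$Z(G)=\mathcal W\big(X-B(G)G'\big).$$
Indeed, the right side $H$ satisfies $\widehat\Lambda'H=0$, $HG=0$ and $M_{\widehat\Lambda}(\widehat\Omega H-X)M_G=0$, and these equations characterize $Z(G)$.

The map $G\mapsto\mathcal K_G$ is quadratic, with first and second derivatives bounded by $C\sqrt T$ and $C$ on the segment. The map $G\mapsto(\mathcal WX)G$ is linear with norm at most $C\sqrt{NT}$. Hence the $j$th derivative of $B(\cdot)$ is bounded by $C\sqrt N\,T^{-j/2}$ for $j=0,1,2$.

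Let $\bar B=B(\bar F)$, and let $\dot B$ be the derivative at $\bar F$. Put $D_1=B(\widehat F)-\bar B$ and $D_2=D_1-\dot B[\eta]$. Taylor's theorem gives $\|D_1\|_F=O_P(1)$ and $\|D_2\|_F=O_P(N^{-1/2})$. With $\xi=\mathcal W\mathcal M_1U^+$, the left side of (A.12) is the negative of
$$\langle\bar B\eta'+\dot B[\eta]\bar F',\xi\rangle+\langle D_2,\xi\bar F\rangle+\langle D_1,\xi\eta\rangle. \tag{A.13}$$

*Step 3: near orthogonality.* The GLS weighting gives $\mathcal H\widehat\Omega\mathcal M_1=(\mathcal L^*\widehat\Omega^{-1}\mathcal L)^{-1}\mathcal L^*\mathcal M_1$. Since $\|\mathcal L^*\mathcal M_1\|\le\|M_\Lambda\widehat\Lambda\|\le\sqrt N\zeta$, it follows that
$$\|\mathcal H\Omega_*\mathcal M_1\|\le C\zeta/\sqrt N.$$
For a $\mathcal G$-measurable linear map $\mathcal J$, the variable $\langle\mathcal J\eta,\xi\rangle$ is a quadratic form in $U^+$ of rank at most $rT$ and norm at most $C\|\mathcal J\|/\sqrt N$. Its conditional mean is $\operatorname{tr}(\mathcal W\mathcal J\mathcal H\Omega_*\mathcal M_1)$. Therefore
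$$\big|E(\langle\mathcal J\eta,\xi\rangle\mid\mathcal G)\big|\le C\|\mathcal J\|\frac{T\zeta}{\sqrt N},\qquad \operatorname{var}(\langle\mathcal J\eta,\xi\rangle\mid\mathcal G)\le C\|\mathcal J\|^2\frac TN. \tag{A.14}$$

The first term of (A.13) has this form with $\|\mathcal J\|\le C\sqrt N$, so it is $O_P(T\zeta+\sqrt T)$.

The map $U^+\mapsto\xi\bar F$ has rank at most $rN$ and norm at most $C\sqrt T$. So $\|\xi\bar F\|_F=O_P(\sqrt{NT})$, and the second term is $O_P(\sqrt T)$.

For the third term, use (A.14) with $\mathcal J\eta=B\eta'$ and $\|B\|_F=1$. Taking the supremum over $B$ gives $\|E(\xi\eta\mid\mathcal G)\|_F\le CT\zeta/\sqrt N$. The conditional variances of the $rN$ entries of $\xi\eta$ sum to at most $CT$. Hence $\|\xi\eta\|_F=O_P(T\zeta+\sqrt T)$, and (A.12) follows. □

### A.5. Proof of Theorem 4.1

Extend $Z_k^1$ by zero to the first $2T_0$ periods.

**Lemma A.4.** *For any sets $\mathcal I$ of $o(T)$ periods, $\sum_{t\in\mathcal I}\|Z_ke_t\|^2=o(NT)$. Also $\|Z_k-Z_k^1\|_F=o(\sqrt{NT})$.*

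**Proof.** Consider the norm $[H]=(\sum_t\|He_t\|^4)^{1/4}$. The operator $\Omega$ is bounded in this norm because $\sum_h\|\Sigma_h\|\le C$. So is $\mathcal M$, because
$$[HP_F]\le\|H\|_F\Big(\sum_t\|P_Fe_t\|^4\Big)^{1/4}\le T^{1/4}[H]\cdot CT^{-1/4}.$$
The spectrum of $\mathcal M\Omega\mathcal M$ lies in $\{0\}\cup[c,C]$. Given $\epsilon>0$, there is thus a fixed polynomial $g$ such that $H=g(\mathcal M\Omega\mathcal M)X_k$ is within $\epsilon\sqrt{NT}$ of $Z_k$. Assumption 3.2(iii) gives $[H]^2\le C_\epsilon N\sqrt T$. Hence
$$\sum_{t\in\mathcal I}\|Z_ke_t\|^2\le2\epsilon^2NT+2C_\epsilon N\sqrt{|\mathcal I|\,T},$$
which proves the first claim.

For every $H$ in the range of $\mathcal M_1$, extended by zero, we have $\langle H,\Omega Z_k\rangle=\langle H,X_k\rangle=\langle H,\Omega Z_k^1\rangle$. So $Z_k^1$ is the closest point to $Z_k$ in that range, in the norm defined by $\Omega$.

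Partition $Z_k=(Z_a,Z_b)$ and $F'=(F_a',F_b')$ at period $2T_0$. Since $Z_bF_b=-Z_aF_a$, we have $\|Z_bP_{F_b}\|_F\le C\|Z_a\|_F$. Comparing with the point $(0,Z_bM_{F_b})$ gives $\|Z_k-Z_k^1\|_F\le C\|Z_a\|_F=o(\sqrt{NT})$. □

The eigenvalues of $\Gamma$ lie in $[c,C]$ by Assumptions 3.1–3.3. Proposition 4.2 and Lemma A.4 give $\widehat\Gamma-\Gamma=o_P(1)$. By (2.4) and Proposition 4.1, the $k$th coordinate of $NT\,\widehat\Gamma(\widehat\beta-\beta_0)$ equals
$$\langle Z_k^1,U\rangle+\langle Z_k^1,R\rangle+\langle\widehat Z_k-Z_k^1,R\rangle+\langle\widehat Z_k-Z_k^1,\mathcal M_1U\rangle.$$
The last three terms are $o_P(\sqrt{NT})$ by Propositions 4.1 and 4.2. The first is $\langle Z_k,U\rangle+o_P(\sqrt{NT})$ by Lemma A.4. This proves the expansion.

The vector $(\langle Z_k,U\rangle)_{k\le d}$ has covariance $NT\,\Gamma$ and is linear in the independent innovations. Each coefficient is at most $C\max_{k,t}\|Z_ke_t\|$, which is $o(\sqrt{NT})$ by Lemma A.4. Lyapunov's central limit theorem completes the proof. □

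### A.6. Proof of Theorem 5.1

Let $n=\min(N,T)$. Fix a small $\kappa>0$ and put
$$\delta=\frac{\kappa}{2\sqrt{NT}},\qquad \gamma=\frac{9\kappa}{N}\sqrt{\frac nT}.$$

**Lemma A.5.** *Along a subsequence there are a common regressor $X$, a constant $\Gamma_0>0$, and two priors on $(\Lambda,F,\Sigma)$, paired with $\beta_0=\pm\delta$, with the following properties. Under each prior, $\|\Sigma-I\|_{\max}\le\gamma$, the model belongs to $\mathcal C$ w.p.a.1, and $\Gamma\to\Gamma_0$ in probability. The marginal laws $\mathbb P_\pm$ of $Y$ have Kullback–Leibler divergence satisfying*
$$\limsup\operatorname{KL}(\mathbb P_+,\mathbb P_-)<\kappa^2\Gamma_0/2.$$

**Proof.** Take orthogonal vectors $a_0,a_1,a_2$ of squared length $N$, supported on the first $\lfloor N/2\rfloor$ coordinates, with entries bounded by 3. Rescaled constant, cosine and sine vectors will do. Let the $t$th column of $X$ be $a_1$ for odd $t$ and $a_2$ for even $t$. Let the $v_t$ be i.i.d. standard normal.

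In both cases below, $M_\Lambda X$ has two singular values asymptotic to $\sqrt{NT/2}$, which gives Assumption 3.3. Assumption 3.2 holds w.p.a.1 by the law of large numbers. The bound on $\|\Sigma-I\|_{\max}$ is read off from the definitions and implies $\|\Sigma-I\|\le9\kappa$.

*Case $T\ge N$.* Set
$$\Lambda=a_0\mp\delta a_1,\qquad f_t=1\{t\text{ odd}\}+v_t,\qquad\Sigma=I\pm\delta(a_0a_1'+a_1a_0').$$
Under both signs, the columns of $Y$ are independent Gaussian vectors with covariance $I+a_0a_0'+\delta^2a_1a_1'$. Their means are $a_0$ for odd $t$ and $\pm\delta a_2$ for even $t$. Thus $\operatorname{KL}\le\kappa^2/4$.

Since $M_\Lambda a_0=\pm\delta M_\Lambda a_1$, we have $\|M_\Lambda\Sigma M_\Lambda-M_\Lambda\|\le2\delta^2N\to0$. Therefore
$$\Gamma=\frac{\|XM_F\|_F^2}{NT}+o(1)\ \to\ 1-\frac{(1/2)^2}{3/2}=\frac56,$$
and $1/4<5/12$.

*Case $T<N$.* Let $z$ vanish on the first $\lfloor N/2\rfloor$ coordinates and have independent random signs elsewhere. With $\xi_t$ i.i.d. $\mathcal N(0,I_N)$, set
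$$\Lambda=a_0,\qquad f_t=v_t,\qquad u_t=(I+\kappa za_2'/N)\xi_t.$$
Then $\Sigma a_0=a_0$, $\Sigma a_1=a_1$, and $a_2'\Sigma^{-1}a_2=\|a_2-\kappa z\|^2$. Hence $\Gamma\to\Gamma_0=1+\kappa^2/4$.

The first $\lfloor N/2\rfloor$ rows of $Y$ form a Gaussian shift with divergence $\kappa^2/2$. Given these rows, the others are i.i.d. with density $p_\pm$, the equal mixture of $\mathcal N(\nu_\pm,I_T)$ and $\mathcal N(-\nu_\pm,I_T)$. Here
$$\nu_\pm=\kappa(Y\mp\delta X)'a_2/N,\qquad\|\nu_+-\nu_-\|^2\le\kappa^4/N.$$

Let $\varphi$ be the standard normal density on $\mathbb R^T$ and $W=\max\|\nu_\pm\|^2$. We have $p_-\ge e^{-W/2}\varphi$ and $\int p_+p_-/\varphi=\cosh(\nu_+'\nu_-)$, with the analogous formula for equal signs. Expanding the hyperbolic cosines,
$$\operatorname{KL}(p_+,p_-)\le\int\frac{(p_+-p_-)^2}{p_-}\le e^{W/2}\sum_{j\ge1}\frac{\|\nu_+^{\otimes2j}-\nu_-^{\otimes2j}\|^2}{(2j)!}\le2We^{3W/2}\|\nu_+-\nu_-\|^2.$$
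The last step uses $\|\nu_+^{\otimes2j}-\nu_-^{\otimes2j}\|\le2jW^{j-1/2}\|\nu_+-\nu_-\|$.

Under $\mathbb P_+$, $\nu_+\sim\mathcal N(0,\kappa^2I_T/N)$. As $T<N$, this gives $E(We^{3W/2})\le C\kappa^2$. By the chain rule, $\operatorname{KL}(\mathbb P_+,\mathbb P_-)\le\kappa^2/2+C\kappa^6$. For small $\kappa$ this is below $\kappa^2\Gamma_0/2=\kappa^2/2+\kappa^4/8$. □

**Proof of part (i).** Under both priors,
$$\|\Sigma-I\|_1\big(1+\sqrt{T/N}\big)\le2N\gamma\sqrt{T/n}=18\kappa,$$
which is at most $\epsilon$ for small $\kappa$. Suppose that $\check\beta$ attains the oracle variance. Convergence along every sequence is uniform convergence, so
$$\sqrt{NT}\,\check\beta\to^d\mathcal N(\pm\kappa/2,\ \Gamma_0^{-1})\quad\text{under }\mathbb P_\pm. \tag{A.15}$$
These two limits have divergence $\kappa^2\Gamma_0/2$. Divergence cannot increase under a possibly randomized map of the data, and it is lower semicontinuous under weak convergence. This contradicts Lemma A.5. □

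For part (ii), we show that a sparse covariance matrix can imitate a dense one observed with a little extra noise.

**Lemma A.6.** *Let $\log^6N=o(T)$, let $\kappa$ be small, and let $\|\Sigma-I\|_{\max}\le\gamma$. There is a random matrix $\Sigma^*$ with the following properties, uniformly in $\Sigma$.*

*(i) W.p.a.1, $\Sigma^*$ has at most $\sqrt n\log^2N$ nonzero entries per row. Also $\|\Sigma^*-\Sigma\|=o_P(1)$.*

*(ii) Let $U^*$ have i.i.d. $\mathcal N(0,\Sigma^*)$ columns given $\Sigma^*$. Its law is within $o(1)$ in total variation of that of $U+U_\circ$. Here $U$ has i.i.d. $\mathcal N(0,\Sigma)$ columns, and $U_\circ$ is independent of $U$ with a law that does not depend on $\Sigma$.*

Gaussian laws may be defined arbitrarily on the negligible events where their covariance is not positive semidefinite.

**Proof.** Put $\theta=T^{-1/2}$, $k=\lceil6\log_2N\rceil$ and $w=4k^2\gamma/\theta=36\kappa k^2\sqrt n/N$. Let $\varpi$ be the arcsine law on $[-\theta,\theta]$. The Chebyshev polynomials $g_j(y)=\cos(j\arccos(y/\theta))$ are orthogonal under $\varpi$, with $\int g_j^2\,d\varpi=1/2$ for $j\ge1$. For $|x|\le\gamma$, define
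$$q_x=\frac{2(1-w)}{w}\sum_{j=1}^k\big[g_j(0)-g_j(-x)\big]g_j.$$
Since $|g_j(0)-g_j(-x)|\le2j\gamma/\theta$, we have $|q_x|\le1$.

Let $\pi_x$ be the probability measure consisting of an atom of mass $1-w$ at $-x$ and the part $w(1+q_x)\,d\varpi$. Then $\int g_j\,d\pi_x=(1-w)g_j(0)$ for $1\le j\le k$. So all the $\pi_x$ share their first $k$ moments. In particular, they have mean zero and variance $w\theta^2/2$.

Let $\Theta$ be symmetric with zero diagonal and independent entries $\Theta_{ij}\sim\pi_{\Sigma_{ij}}$ for $i<j$. It is a sum of independent centered matrices of norm at most $\theta$, and $\|E\Theta^2\|\le Nw\theta^2$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives
$$\Pr(\|\Theta\|>x)\le2N\exp\Big(-\frac{x^2}{2Nw\theta^2+2\theta x/3}\Big).$$
Thus $\Pr(\|\Theta\|>\eta)\le N^{-3}$ for $\eta=C\theta\sqrt{Nw\log N}$, and $\eta\to0$. The same bound holds if some entries are drawn from $\pi_0$ or set to zero.

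Define $\Sigma^*=\Sigma+\eta I+\Theta$. Each off-diagonal entry is nonzero with probability at most $w$. By Chernoff's bound, all rows have at most $2Nw+1$ nonzero entries w.p.a.1. For small $\kappa$, this proves (i).

For (ii), replace the laws of the $\Theta_{ij}$ by $\pi_0$, one pair at a time. At a given replacement, condition on the other entries, and let $p_y$ be the density of the $T$ columns when $\Theta_{ij}=y$. Except with probability $N^{-3}$, the covariance $\Sigma_\bullet$ at $y=0$ is at least $I/2$. Gaussian integration then gives
$$\int\frac{p_yp_{y'}}{p_0}=\prod_{l=1}^2(1-yy'b_l^2)^{-T/2}=\sum_{a\ge0}c_a(yy')^a,\qquad c_a\ge0,$$
where $b_1,b_2\in[-2,2]$ are the nonzero eigenvalues of $\Sigma_\bullet^{-1}(e_ie_j'+e_je_i')$.

The signed measure $\vartheta=\pi_{\Sigma_{ij}}-\pi_0$ annihilates polynomials of degree at most $k$. By the Cauchy–Schwarz inequality,
$$\Big\|\int p_y\,d\vartheta(y)\Big\|_{L^1}^2\le\sum_{a>k}c_a\Big(\int y^a\,d\vartheta\Big)^2\le4\cdot2^{-k}\sum_{a\ge0}c_a(2\theta^2)^a\le4\cdot2^{-k}(1-8/T)^{-T}.$$
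Each replacement therefore costs $O(N^{-3})$ in total variation, and all of them together cost $O(N^{-1})$.

After the replacements, the law of $\Theta$ does not depend on $\Sigma$, and $\eta I+\Theta$ is positive semidefinite w.p.a.1. Take $U_\circ$ to have i.i.d. $\mathcal N(0,\eta I+\Theta)$ columns given $\Theta$. □

**Proof of part (ii).** Replace $\Sigma$ by $\Sigma^*$ in the priors of Lemma A.5. The resulting models lie in the stated subclass w.p.a.1, and still $\Gamma\to\Gamma_0$ by (A.4). An estimator $\check\beta$ attaining the oracle variance would have the limits (A.15) under these new priors. By Lemma A.6(ii), the randomized estimator $\check\beta(Y+U_\circ)$ would have the same limits under $\mathbb P_\pm$. This contradicts Lemma A.5, exactly as in part (i). □
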